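# Co-Occurring Directions Competes with Every Low-Rank Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Co-occurring directions (COD) is a deterministic one-pass sketch for approximate matrix multiplication (AMM). For sketch size $m$, its best known spectral error bound is $(\|X\|_F\|Y\|_F-\|X^\top Y\|_{(k)})/(m-k)$, where $\|\cdot\|_{(k)}$ is the Ky Fan norm. We show that the unmodified algorithm is much more accurate than this. Up to a term that decays exponentially in $m/k$, the numerator can be replaced by the distance from the partial products to the best time-varying matrix of rank $k$. This distance never exceeds the old numerator. It can be arbitrarily smaller than both that numerator and the product of the low-rank residuals of $X$ and $Y$. On a stream of $n$ rows, the exponential term disappears once $m\ge Ck\log(n/k)$ for an absolute constant $C$. We prove that the exponential rate and the logarithm are both tight for COD up to constants. We also prove that a deterministic guarantee in terms of the final product alone needs memory quadratic in $m$, and we extend the new bound to sparse COD.

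## 1 Introduction

Many learning methods need the product of two data matrices whose rows arrive in pairs and are too numerous to keep. In streaming AMM, an algorithm reads the rows $x_t^\top,y_t^\top$ of $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$ once. It maintains matrices $A$ and $B$ with $O(m)$ rows so that $\|X^\top Y-A^\top B\|_2$ is small.

For $X=Y$, frequent directions (FD) achieves an error proportional to the spectral tail of $X^\top X$ (Liberty 2013; Ghashami et al. 2016). Ye, Luo, and Zhang (2016) handled general products by running FD on $[X,Y]$. Mroueh, Marcheret, and Goel (2017) introduced COD, proved the bound $\|X\|_F\|Y\|_F/m$, and asked for an analysis that reflects low-rank structure. The work closest to ours is by Luo, Chen, Xie, and Ye (2021), who proved
$$\|X^\top Y-A^\top B\|_2\le\frac{\|X\|_F\|Y\|_F-\|X^\top Y\|_{(k)}}{m-k}\qquad(k<m).\tag{1}$$
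COD has also been adapted to sparse inputs (Wan and Zhang 2021) and to sliding windows (Xian et al. 2025; Yin et al. 2026), with errors measured by $\|X\|_F\|Y\|_F$. To our knowledge, (1) is still the sharpest bound for COD. Randomized linear sketches admit guarantees that involve only the product (Clarkson and Woodruff 2009; Tropp et al. 2017). Our concern is deterministic guarantees.

The numerator of (1) charges for every cancellation among the terms $x_ty_t^\top$. It can be huge even when every partial product has rank one, although COD is then exact. We measure the stream instead by its *path residual*
$$\rho_k=\min\Big\{\sum_{t=1}^n\big\|x_ty_t^\top-(L_t-L_{t-1})\big\|_*\;:\;L_0=0,\ \operatorname{rank}(L_t)\le k\text{ for all }t\Big\}.\tag{2}$$
The matrices $L_t$ may grow, cancel and change their singular subspaces at no cost. Write
$$\nu_k=\sum_{t=1}^n\|x_t\|_2\|y_t\|_2-\|X^\top Y\|_{(k)},$$
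which is at most the numerator of (1). We always have $\rho_k\le\nu_k$. Our results are the following.

- For all $1\le k<m$, the error of COD is at most $\frac{2}{m-k}\big(\rho_k+3e^{-(m-k)/(8k)}\nu_k\big)$ (Theorem 1). The sketch size needed for error $\varepsilon$ thus depends on $\nu_k/\varepsilon$ logarithmically instead of linearly.
- The error is also at most $\rho_k/(m-3k-8k\ln(n/k))$ whenever the denominator is positive (Theorem 2).
- For COD, neither the exponential rate nor the logarithm can be improved beyond constants (Theorem 3).
- A deterministic algorithm that replaces $\rho_k$ by the spectral tail of $X^\top Y$ needs memory quadratic in $m-k$ (Theorem 4).
- Sparse COD satisfies Theorem 1 up to a constant factor (Theorem 5).

Section 2 fixes notation and recalls FD and COD. Section 3 proves the error bounds, Section 4 the lower bounds, and Section 5 the sparse extension. Section 6 concludes. The new lemmas are proved in the appendix.

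## 2 Notations and Preliminaries

### 2.1 Notations

The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$, and $[M]_k$ is a best rank-$k$ approximation. The spectral, Frobenius and nuclear norms are $\|M\|_2$, $\|M\|_F$ and $\|M\|_*$. We set
$$\|M\|_{(k)}=\sum_{i\le k}\sigma_i(M),\qquad \tau_k(M)=\sum_{i>k}\sigma_i(M)=\min_{\operatorname{rank}(L)\le k}\|M-L\|_*.$$
The standard basis vectors are $e_i$, and $\otimes$ is the Kronecker product. For an SVD $Z=\sum_i\sigma_iu_iv_i^\top$, define the shrinkage
$$\mathcal S_m(Z)=\sum_i\max(\sigma_i-\sigma_m,0)\,u_iv_i^\top.$$

The partial products are $M_t=\sum_{s\le t}x_sy_s^\top$. A sequence $(L_t)$ that is feasible in (2) is a *rank-$k$ path*, and the sum in (2) is its *cost*. The minimum is attained, since the feasible set is closed and the cost is coercive. We assume exact arithmetic and $2m\le\min(n,d_x,d_y)$.

### 2.2 Frequent Directions

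FD keeps at most $2m$ rows and applies $\mathcal S_m$ to $A^\top A$ whenever they are all in use.

**Lemma 1** (Ghashami et al. 2016). *For every $k<m$, FD satisfies $\|X^\top X-A^\top A\|_2\le\tau_k(X^\top X)/(m-k)$.*

### 2.3 Sketching Algorithms for AMM

COD applies the same shrinkage to $A^\top B$. It stores $O(m(d_x+d_y))$ numbers and takes $O(nm(d_x+d_y))$ time.

> **Algorithm 1: COD** (Mroueh, Marcheret, and Goel 2017)
>
> Start with empty $A$ and $B$. For $t=1,\dots,n$:
>
> 1. Append the row $x_t^\top$ to $A$ and the row $y_t^\top$ to $B$.
> 2. If $A$ has $2m$ rows, compute the SVD $A^\top B=\sum_i\sigma_iu_iv_i^\top$ through QR factorizations of $A^\top$ and $B^\top$. Replace the rows of $A$ and $B$ by $\sqrt{\sigma_i-\sigma_m}\,u_i^\top$ and $\sqrt{\sigma_i-\sigma_m}\,v_i^\top$, for the indices with $\sigma_i>\sigma_m$.

**Lemma 2** (Luo et al. 2021, Theorem 1). *The output of Algorithm 1 satisfies (1) for every $k<m$.*

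## 3 Sharper Analysis for COD via Low-Rank Paths

Let $Z_t$ be the value of $A^\top B$ after step $t$, with $Z_0=0$. Put $G_t=x_ty_t^\top$ and $\widehat Z_t=Z_{t-1}+G_t$. At a shrinking step, $Z_t=\mathcal S_m(\widehat Z_t)$ and we set $\delta_t=\sigma_m(\widehat Z_t)$. At any other step, $Z_t=\widehat Z_t$ and $\delta_t=0$. As in the earlier analyses, telescoping gives
$$\|M_n-Z_n\|_2\le\sum_t\|\widehat Z_t-Z_t\|_2\le\Delta,\qquad\text{where }\Delta=\sum_t\delta_t.\tag{3}$$

We first compare $\rho_k$ with more familiar quantities.

**Lemma 3.** *Let $k<m$.*

*(a) We have $\tau_k(X^\top Y)\le\rho_k\le\nu_k\le\|X\|_F\|Y\|_F-\|X^\top Y\|_{(k)}$.*

*(b) If $P,Q$ are orthogonal projections with $\operatorname{rank}(P)+\operatorname{rank}(Q)\le k$, then*
$$\rho_k\le\sum_t\|(I-P)x_t\|_2\|(I-Q)y_t\|_2.$$
*In particular, $\rho_k\le\|X-[X]_i\|_F\|Y-[Y]_j\|_F$ whenever $i+j\le k$.*

*(c) If $j\log_2(n+1)\le k$, then $\rho_k\le2\sum_J\tau_j\big(\sum_{t\in J}x_ty_t^\top\big)$, where $J$ ranges over the dyadic intervals contained in $\{1,\dots,n\}$.*

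A rank-$k$ path acts as an offline sketch with less memory than COD. This comparison is in the spirit of the competitive analysis of paging (Sleator and Tarjan 1985). The obvious potential is $\|Z_t-L_t\|_*$, but shrinkage can increase it, as Section 4 shows. We therefore tilt $L_t$ slightly out of the space in which $Z_t$ lives. For $\eta\in(0,1]$, define
$$a=\begin{pmatrix}1\\0\end{pmatrix},\qquad b=\begin{pmatrix}\sqrt{1-\eta^2}\\ \eta\end{pmatrix},\qquad\Phi(Z,L)=\big\|aa^\top\otimes Z-bb^\top\otimes L\big\|_*.$$
The tilt costs an amount proportional to $\eta$. In return, the singular vectors of the two terms span a volume of at least $\eta^k$. The next lemma shows that only the logarithm of this volume matters.

**Lemma 4.** *Let $F=[f_1,\dots,f_p]$ and $G=[g_1,\dots,g_p]$ each have linearly independent unit columns. If $s_i\ge0$ and $0\le t_i\le\delta$ for all $i$, then*
$$\Big\|\sum_i(s_i+t_i)f_ig_i^\top\Big\|_*\ge\Big\|\sum_is_if_ig_i^\top\Big\|_*+\sum_it_i-\delta\ln\frac1{\det(F^\top F)\det(G^\top G)}.$$

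The loss in Lemma 4 does not depend on the $s_i$. Perturbation bounds for polar factors with this feature go back to Li (1997). Here we need a determinant form, which yields part (c) of the following lemma.

**Lemma 5.** *For all $Z,L\in\mathbb R^{d_x\times d_y}$:*

*(a) $\|Z-L\|_*\le\Phi(Z,L)\le\|Z-L\|_*+2\eta\|Z\|_*$.*

*(b) $\Phi(Z,L)\ge\eta\,(\|Z\|_*+\|L\|_*)$.*

*(c) If $\operatorname{rank}(L)\le r$, then $\Phi(\mathcal S_m(Z),L)\le\Phi(Z,L)-\big(m-4r\ln(1/\eta)\big)\sigma_m(Z)$.*

We can now prove the main result.

**Theorem 1.** *For every $1\le k<m$ and $\eta\in(0,1]$, the output of Algorithm 1 satisfies*
$$\|X^\top Y-A^\top B\|_2\le\frac{\rho_k+3\eta\,\nu_k}{m-k-4k\ln(1/\eta)}$$
*whenever the denominator is positive. In particular, for every $\theta\in(0,1)$,*
$$\|X^\top Y-A^\top B\|_2\le\frac{\rho_k+3e^{-\theta(m-k)/(4k)}\,\nu_k}{(1-\theta)(m-k)}.$$

*Proof.* Take any rank-$k$ path. Let $c_t=\|G_t-(L_t-L_{t-1})\|_*$, $\rho=\sum_tc_t$ and $\nu=\sum_t\|G_t\|_*-\|M_n\|_{(k)}$. The triangle inequality and Lemma 5(a) give
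$$\Phi(\widehat Z_t,L_t)-\Phi(Z_{t-1},L_{t-1})\le\Phi(G_t,L_t-L_{t-1})\le c_t+2\eta\|G_t\|_*.$$
Apply Lemma 5(c) at each shrinking step and sum over $t$. This gives
$$\Phi(Z_n,L_n)+\big(m-4k\ln(1/\eta)\big)\Delta\le\rho+2\eta\sum_t\|G_t\|_*.$$

By (3), we have $\|Z_n\|_*\ge\|M_n\|_{(k)}-k\Delta$. Since $\|M_n-L_n\|_*\le\rho$, we also have $\|L_n\|_*\ge\|M_n\|_{(k)}-\rho$. Lemma 5(b) therefore implies
$$\Phi(Z_n,L_n)\ge\eta\big(2\|M_n\|_{(k)}-k\Delta-\rho\big).$$
Combining the last two displays with (3) and $\eta\le1$, we obtain
$$\|M_n-Z_n\|_2\le\Delta\le\frac{(1+\eta)\rho+2\eta\nu}{m-k-4k\ln(1/\eta)}.\tag{4}$$
For an optimal path, $\rho=\rho_k\le\nu_k=\nu$ by Lemma 3(a). This proves the first bound. The second is the case $\eta=e^{-\theta(m-k)/(4k)}$. ∎

The derivation of (4) did not use that $G_t$ has rank one, and it did not depend on when the shrinking steps occur. We use this in Section 5.

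Applying the tilt afresh at each shrinking step removes $\nu_k$ altogether.

**Theorem 2.** *For every $1\le k<m$, the output of Algorithm 1 satisfies*
$$\|X^\top Y-A^\top B\|_2\le\frac{\rho_k}{m-3k-8k\ln(n/k)}$$
*whenever the denominator is positive.*

*Proof.* Take an optimal path and define $c_t$ as above. Set $\eta=k/n\le1/2$ and $\mu=m-k-8k\ln(n/k)$, so that $2k<\mu\le m$.

Consider a shrinking step with SVD $\widehat Z_t=\sum_i\sigma_iu_iv_i^\top$, and let $H=\sum_{i\le k}(\sigma_i-\delta_t)u_iv_i^\top$. Subtracting $H$ replaces the top $k$ singular values by $\delta_t$. Hence $\sigma_m(\widehat Z_t-H)=\delta_t$ and $\mathcal S_m(\widehat Z_t-H)=Z_t-H$. Moreover,
$$\|\widehat Z_t-H\|_*=k\delta_t+\tau_k(\widehat Z_t)\le k\delta_t+\|\widehat Z_t-L_t\|_*.$$
The matrix $L_t-H$ has rank at most $2k$. Parts (a) and (c) of Lemma 5 give
$$\begin{aligned}\|Z_t-L_t\|_*&\le\Phi(Z_t-H,L_t-H)\\&\le\Phi(\widehat Z_t-H,L_t-H)-\big(m-8k\ln(1/\eta)\big)\delta_t\\&\le(1+2\eta)\|\widehat Z_t-L_t\|_*-\mu\delta_t.\end{aligned}$$

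Let $s_t$ be the number of shrinking steps up to and including time $t$, and let $\omega_t=(1+2\eta)^{-s_t}$. At every step, shrinking or not,
$$\omega_t\|Z_t-L_t\|_*\le\omega_{t-1}\|Z_{t-1}-L_{t-1}\|_*+c_t-\mu\omega_t\delta_t.$$
Summing gives $\sum_t\mu\omega_t\delta_t\le\rho_k$. Each shrinkage leaves fewer than $m$ rows, so $s_t\le n/m$ and $\omega_t\ge e^{-2k/m}\ge1-2k/m$. Thus $\mu\omega_t\ge\mu-2k$, and (3) finishes the proof. ∎

**Sketch size.** To guarantee error $\varepsilon$, Lemma 2 asks for a sketch size of at least $k+\nu_k/\varepsilon$. If $\nu_k\ge k\varepsilon$, then Theorem 1 with $\eta=k\varepsilon/\nu_k$ asks only for
$$m\ge\frac{\rho_k}{\varepsilon}+4k+4k\ln\frac{\nu_k}{k\varepsilon}.$$
The gain appears once $m/k$ exceeds an absolute constant. Lemma 2 remains valid for all $k$, and it is never better than Theorem 1 by more than a factor of $4$, as the choice $\eta=1$ shows.

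**The gain is unbounded.** Start from any stream with $\sum_t\|x_t\|_2\|y_t\|_2=1$, and let $K>0$. For each $i\le2m$, insert the two consecutive row pairs $(Ke_i,e_i)$ and $(Ke_i,-e_i)$ at an arbitrary position of the original stream. The path that follows only the inserted rows has rank at most one, so $\rho_1\le1$. On the other hand,
$$\nu_k\ge4mK\ \text{ for all }k,\qquad\|X-[X]_i\|_F\|Y-[Y]_j\|_F\ge2mK\ \text{ for all }i,j\le m.$$
If $m\ge6+16\ln n$, Theorem 2 bounds the error by $2/m$ for every $K$. The bound of Lemma 2 is at least $4K$, and any bound proportional to the product of the input residuals also grows linearly in $K$.

**The symmetric case.** If $X=Y$, the two ends of the chain in Lemma 3(a) coincide. Hence $\rho_k=\tau_k(X^\top X)$, the numerator in Lemma 1. If the stream lists each of $e_1/\sqrt2,\dots,e_m/\sqrt2$ twice, then COD outputs zero and its error is exactly $\rho_k/(m-k)$. So the leading constant in Theorems 1 and 2 cannot be lowered.

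## 4 Lower Bounds Analysis

### 4.1 Tightness for COD

When the singular values of a matrix decay geometrically, a rank-one perturbation can decide whether shrinkage raises or lowers each of them. Throughout, $\kappa=10^{-3}$.

**Lemma 6.** *Let $p\ge2$, and let $E\in\mathbb R^{p\times p}$ be invertible with $\sigma_{i+1}(E)\le(\kappa^2/16)\,\sigma_i(E)$ for all $i<p$. For every $\xi\in\{-1,1\}^p$ there is a rank-one matrix $K$ with $\|K\|_*\le3\sigma_1(E)$ such that $E'=\mathcal S_p(E+K)-K$ satisfies*
$$\frac\kappa8\,\sigma_p(E)\le\xi_i\big(\sigma_i(E')-\sigma_i(E)\big)\le\kappa\,\sigma_p(E)\qquad\text{for all }i\le p.$$

Repeating this step amplifies a small initial residual as much as we wish.

**Theorem 3.** *Let $1\le k\le m/2$ and $R\ge1$. There is a stream with $d_x=d_y=2m$ and $n\le me^{25m/k}\ln(8R)$ on which the error of Algorithm 1 is positive and satisfies*
$$\|X^\top Y-A^\top B\|_2\ge\frac1k\max\big\{R\,\rho_k,\ e^{-25m/k}\,\nu_k\big\}.$$

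*Proof.* Set
$$p=\lceil m/k\rceil,\quad\beta=\frac{\kappa^2}{48},\quad\gamma=\frac{\kappa\beta^{p-1}}{16},\quad\lambda_j=(1+\gamma)^j,\quad h_j=\lambda_j\beta^{p-1}.$$
Since $p-1<m/k$ and $m/k\ge2$, we have $40/\gamma\le e^{14+18m/k}\le e^{25m/k}$.

*Step 1: a growing sequence.* Let $E_0=\operatorname{diag}(1,\beta,\dots,\beta^{p-1})$. We construct rank-one matrices $K_j$ and matrices $E_j=\mathcal S_p(E_{j-1}+K_j)-K_j$ such that
$$|\sigma_i(E_j)-\lambda_j\beta^{i-1}|\le h_j/2\qquad\text{for all }i\le p.\tag{5}$$
This holds for $j=0$. Suppose it holds for $j$. Then consecutive singular values of $E_j$ have ratio at most $3\beta=\kappa^2/16$, so Lemma 6 applies. Choose $\xi_i$ to point from $\sigma_i(E_j)$ toward the new target $\lambda_{j+1}\beta^{i-1}$, breaking ties arbitrarily, and let $K_{j+1}$ be the resulting matrix.

The distance to the new target is at most $h_j/2+\gamma\lambda_j=h_j/2+\kappa h_j/16$. Since $\sigma_p(E_j)\in[h_j/2,3h_j/2]$, each singular value moves by an amount in $[\kappa h_j/16,\,3\kappa h_j/2]$. It therefore ends within $h_j/2$ of its target, which proves (5) for $j+1$. Lemma 6 also gives $\|K_{j+1}\|_*\le\frac92\lambda_j$.

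*Step 2: the stream.* Let $J$ be the least integer with $\lambda_J\ge8R$, so that $J\le3\ln(8R)/\gamma$. The stream has $J$ rounds, and all matrices are padded with zeros to size $2m\times2m$.

- Round 1 inserts the $pk$ diagonal entries of $I_k\otimes E_0$ and then the $k$ blocks of $I_k\otimes K_1$. These are at most $m+2k\le2m$ rank-one terms.
- Round $j\ge2$ inserts the $k$ blocks of $-I_k\otimes K_{j-1}$ and then the $k$ blocks of $I_k\otimes K_j$. These are $2k\le m$ terms.

In each round, split the last term into equal pieces so that the round fills the free rows of the sketch exactly. COD then shrinks once per round, at its end. The length is $n\le2mJ\le me^{25m/k}\ln(8R)$.

Because $(p-1)k<m\le pk$, we have $\mathcal S_m(I_k\otimes W)=I_k\otimes\mathcal S_p(W)$ for every $W\in\mathbb R^{p\times p}$. By induction, after round $j$ the partial product is $I_k\otimes(E_0+K_j)$ and the sketch is $I_k\otimes(E_j+K_j)$. By (5), the final error is
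$$\|E_J-E_0\|_2\ge\lambda_J/2-1\ge\lambda_J/4\ge2R.$$

*Step 3: the two residuals.* Let $L_t=0$ while $I_k\otimes E_0$ is being inserted, and let $L_t=M_t-I_k\otimes E_0$ afterwards. Each of the $k$ diagonal blocks of $L_t$ has rank at most one. Hence $\rho_k\le k\|E_0\|_*\le2k$, and the error is at least $R\rho_k/k$. Finally,
$$\nu_k\le k\|E_0\|_*+2k\sum_{j=1}^J\|K_j\|_*\le2k+\frac{9k\lambda_J}\gamma\le\frac{10k\lambda_J}\gamma.$$
So the error is at least $\gamma\nu_k/(40k)\ge e^{-25m/k}\nu_k/k$. ∎

Taking $R$ large shows that the coefficient of $\nu_k$ in Theorem 1 cannot decay faster than exponentially in $m/k$, whatever factor multiplies $\rho_k$. Taking $R=1$ gives a stream with $k\ln(n/k)\le26m$ whose error is at least $m/k$ times $\rho_k/m$. Thus the term $k\ln(n/k)$ in Theorem 2 has the right order.

### 4.2 Space Needed for a Bound on the Final Product

The residual $\rho_k$ depends on the order of the rows. By Lemma 3(a), the natural order-free strengthening would replace it by $\tau_k(X^\top Y)$. We show that this needs much more memory. The result is a matrix analogue of the quadratic lower bound of Ganguly (2008) for deterministic frequency estimation with deletions.

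**Lemma 7.** *Let $\mathcal F\subseteq\{0,1\}^D$ have at least $2^{D-s}$ elements, and let $\bar g$ be their mean. There is an orthogonal projection $\Pi$ of rank at most $s+1$ such that $\bar g+z$ lies in the convex hull of $\mathcal F$ whenever $\Pi z=0$ and $\|z\|_2\le D^{-7/2}/8$.*

**Theorem 4.** *Let $d_x\le d_y$, $D=d_xd_y$ and $0\le k\le m-2$. Suppose that a deterministic one-pass algorithm keeps $s$ bits between rows. Suppose also that its spectral error is at most $\tau_k(X^\top Y)/(m-k)$ on all streams of $128d_xD^9$ rows with entries in $\{-1,0,1\}$. Then*
$$s+1\ge\frac{d_y}{16}\min\{d_x,\ (m-k-2)^2\}.$$

*Proof.* We may assume $s+1<D/16$. Put $\gamma=D^{-7/2}/8$ and $T=D^2/\gamma^2=64D^9$. Identify $d_x\times d_y$ matrices with vectors in $\mathbb R^D$. A binary matrix $g$ can be inserted as a block of $d_x$ row pairs $(e_i,g^\top e_i)$, and $-g$ can be inserted in the same way.

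By the pigeonhole principle, we can choose successive memory states and sets $\mathcal F_1,\dots,\mathcal F_T\subseteq\{0,1\}^D$ of size at least $2^{D-s}$, such that every block in $\mathcal F_j$ takes state $j-1$ to state $j$. Let $\Pi_j$ be the projection that Lemma 7 gives for $\mathcal F_j$, and let $\bar\Pi=\frac1T\sum_j\Pi_j$. Then $0\preceq\bar\Pi\preceq I$ and $\operatorname{tr}\bar\Pi\le s+1$. So some standard basis vector $w\in\mathbb R^D$ satisfies
$$\|\bar\Pi w\|_2^2\le w^\top\bar\Pi w\le(s+1)/D.$$

By Lemma 7, there are independent random elements $g_j,g_j'\in\mathcal F_j$ with $\mathbb E(g_j-g_j')=\gamma(I-\Pi_j)w$. The matrix $W=\frac1{\gamma T}\sum_j(g_j-g_j')$ has mean $w-\bar\Pi w$, and the variances of its entries sum to at most $D/(\gamma^2T)=1/D$. Fix an outcome with
$$\|W-w\|_F\le\sqrt{(s+1)/D}+\sqrt{1/D}\le2\sqrt{(s+1)/D}<1/2.$$
As a matrix, $w$ has a single nonzero entry, equal to one. Also $\operatorname{rank}(W-w)\le d_x$. Hence $\|W\|_2\ge1/2$ and $\|W\|_*\le1+2\sqrt{(s+1)/d_y}$.

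The block sequences $(g_j)$ and $(g_j')$ lead to the same state. Append $-g_1',\dots,-g_T'$ to both. The resulting streams have $2Td_x$ rows, have products $\gamma TW$ and $0$, and produce the same output. The guarantee on the second stream forces this output to be zero. The guarantee on the first then gives $(m-k)\|W\|_2\le\|W\|_*$. Therefore $m-k-2\le4\sqrt{(s+1)/d_y}$. ∎

## 5 Sparse Co-Occurring Directions

### 5.1 The Algorithm

We use sparse COD (SCOD) in the form given by Luo et al. (2021). It cuts the stream into consecutive blocks according to their numbers of rows and nonzero entries. Let $G_i$ be the sum of $x_ty_t^\top$ over block $i$. A randomized subspace power method computes an orthogonal projection $\Pi_i$ of rank at most $m$, and the product of the sketches is updated by $Z\leftarrow\mathcal S_m(Z+\Pi_iG_i)$. SCOD stores $O(m(d_x+d_y))$ numbers and takes $\widetilde O\big(m(\operatorname{nnz}(X)+\operatorname{nnz}(Y))+m^2n\big)$ time, where $\operatorname{nnz}$ counts nonzero entries.

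### 5.2 Analysis of Error Bound

The following is Lemma 7 of Luo et al. (2021) with accuracy parameter $1$, together with a union bound over the blocks.

**Lemma 8** (Luo et al. 2021). *Let $\zeta\in(0,1)$, and run the power method on block $i$ with failure probability $\zeta/(2i^2)$. With probability at least $1-\zeta$, every block satisfies $\|(I-\Pi_i)G_i\|_2\le2\sigma_{m+1}(G_i)$.*

**Theorem 5.** *With probability at least $1-\zeta$, the output of SCOD satisfies*
$$\|X^\top Y-A^\top B\|_2\le\frac{8(\rho_k+\eta\,\nu_k)}{m-k-4k\ln(1/\eta)}$$
*for all $1\le k\le m/4$ and $\eta\in(0,1]$ for which the denominator is positive.*

*Proof.* Assume the event of Lemma 8. Let $K_i$ be the increment of an optimal rank-$k$ path across block $i$, and let $c_i=\|G_i-K_i\|_*$. Then $\operatorname{rank}(K_i)\le2k$ and $\sum_ic_i\le\rho_k$. By Weyl's inequality,
$$\|(I-\Pi_i)G_i\|_2\le2\sigma_{m+1-2k}(G_i-K_i)\le4c_i/m.$$
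Thus $\|X^\top Y-\sum_i\Pi_iG_i\|_2\le4\rho_k/m$.

The matrix $(I-\Pi_i)K_i$ has rank at most $2k$, so its nuclear norm equals its Ky Fan $2k$-norm. This is at most $2k\cdot4c_i/m+c_i\le3c_i$. Consequently
$$\|\Pi_iG_i-K_i\|_*\le\|\Pi_i(G_i-K_i)\|_*+\|(I-\Pi_i)K_i\|_*\le4c_i.$$
We may therefore apply (4) to the updates $\Pi_iG_i$, with $\rho\le4\rho_k$ and $\nu\le\nu_k+4k\rho_k/m\le\nu_k+\rho_k$. After adding the error $4\rho_k/m$, the numerator is at most $8\rho_k+6\eta\rho_k+2\eta\nu_k$. The claim follows from $\rho_k\le\nu_k$. ∎

## 6 Conclusion

The error of COD is governed by how closely a moving low-rank matrix can follow the partial products. The sizes of the two factors enter only through a term that is exponentially small in $m/k$, and this term vanishes once $m\ge Ck\log(n/k)$. Both statements are tight for COD up to constants. We leave open whether a different deterministic algorithm with $O(m(d_x+d_y))$ space can achieve error $O(\rho_k/m)$ for all $k\le m/2$ on streams of any length.

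## References

Anderson, W. N. 1971. Shorted operators. *SIAM Journal on Applied Mathematics* 20(3).

Clarkson, K. L.; and Woodruff, D. P. 2009. Numerical linear algebra in the streaming model. In *STOC*.

Ganguly, S. 2008. Lower bounds on frequency estimation of data streams. In *CSR*.

Ghashami, M.; Liberty, E.; Phillips, J. M.; and Woodruff, D. P. 2016. Frequent directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing* 45(5).

Goreinov, S. A.; Tyrtyshnikov, E. E.; and Zamarashkin, N. L. 1997. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications* 261.

Li, R.-C. 1997. Relative perturbation bounds for the unitary polar factor. *BIT* 37.

Liberty, E. 2013. Simple and deterministic matrix sketching. In *SIGKDD*.

Luo, L.; Chen, C.; Xie, G.; and Ye, H. 2021. Revisiting co-occurring directions: Sharper analysis and efficient algorithm for sparse matrices. In *AAAI*. arXiv:2009.02553.

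Mroueh, Y.; Marcheret, E.; and Goel, V. 2017. Co-occurring directions sketching for approximate matrix multiply. In *AISTATS*.

Sleator, D. D.; and Tarjan, R. E. 1985. Amortized efficiency of list update and paging rules. *Communications of the ACM* 28(2).

Tropp, J. A.; Yurtsever, A.; Udell, M.; and Cevher, V. 2017. Practical sketching algorithms for low-rank matrix approximation. *SIAM Journal on Matrix Analysis and Applications* 38(4).

Wan, Y.; and Zhang, L. 2021. Approximate multiplication of sparse matrices with limited space. In *AAAI*.

Xian, H.; Guo, Q.; Zhang, J.; and Wang, S. 2025. Optimal approximate matrix multiplication over sliding window. arXiv:2502.17940.

Ye, Q.; Luo, L.; and Zhang, Z. 2016. Frequent direction algorithms for approximate matrix multiplication with applications in CCA. In *IJCAI*.

Yin, H.; Wen, D.; Li, J.; Wei, Z.; Zhang, X.; Zhao, P.; and Zhou, Z.-H. 2026. AeroSketch: Near-optimal time matrix sketch framework for persistent, sliding window, and distributed streams. *Proceedings of the ACM on Management of Data* 4(1).

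## A The Proof of Lemma 3

**(a)** For an optimal path, $\tau_k(M_n)\le\|M_n-L_n\|_*\le\rho_k$. The last inequality of the chain is the Cauchy–Schwarz inequality. It remains to prove $\rho_k\le\nu_k$, for which we use the monotonicity of shorted operators (Anderson 1971).

Both quantities depend only on the matrices $x_ty_t^\top$, so we may assume $\|x_t\|_2=\|y_t\|_2$ for all $t$. Let $U,V$ hold the top $k$ left and right singular vectors of $X^\top Y$. The matrix $F=\frac1{\sqrt2}\binom UV$ has orthonormal columns. Let $C_t=[X_{\le t},Y_{\le t}]$ consist of the first $t$ rows of $[X,Y]$, and let $\Pi_t$ project onto the column space of $C_tF$. Define
$$L_t=X_{\le t}^\top\Pi_tY_{\le t},\qquad S_t=C_t^\top(I-\Pi_t)C_t,\qquad S_0=0.$$
Then $\operatorname{rank}(L_t)\le k$, and $M_t-L_t$ is the upper right block of $S_t$. The identity $z^\top S_tz=\min_h\|C_t(z-Fh)\|_2^2$ shows that $S_t\succeq S_{t-1}$.

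The upper right block of a positive semidefinite matrix $[P,Q]^\top[P,Q]$ has nuclear norm at most $\|P\|_F\|Q\|_F$, which is at most half the trace. Applying this to each $S_t-S_{t-1}$ gives
$$\rho_k\le\tfrac12\operatorname{tr}S_n\le\tfrac12\|C_n(I-FF^\top)\|_F^2=\sum_t\|x_t\|_2\|y_t\|_2-\tfrac14\|XU+YV\|_F^2.$$
Finally, $\frac14\|XU+YV\|_F^2\ge\operatorname{tr}(U^\top X^\top YV)=\|X^\top Y\|_{(k)}$.

**(b)** The matrices $L_t=PM_t+(I-P)M_tQ$ have rank at most $k$, and
$$x_ty_t^\top-(L_t-L_{t-1})=(I-P)x_ty_t^\top(I-Q).$$
For the second claim, project onto the top right singular vectors of $X$ and $Y$ and use the Cauchy–Schwarz inequality.

**(c)** Write $M_J=\sum_{t\in J}x_ty_t^\top$. Let $\mathcal D_t$ be the set of maximal dyadic intervals in $\{1,\dots,t\}$. They partition $\{1,\dots,t\}$, and there are at most $\log_2(n+1)$ of them. Hence $L_t=\sum_{J\in\mathcal D_t}[M_J]_j$ is a rank-$k$ path, with $M_t-L_t=\sum_{J\in\mathcal D_t}(M_J-[M_J]_j)$. As $t$ grows, each $J$ enters $\mathcal D_t$ at most once and leaves it at most once. It thus contributes at most $2\tau_j(M_J)$ to the cost. ∎

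## B The Proof of Lemma 4

By continuity we may assume that $S=\operatorname{diag}(s_1,\dots,s_p)$ is positive definite. Take the polar decompositions
$$FS=O_1H_1,\qquad GH_1=O_2H_2,$$
where $O_1,O_2$ have orthonormal columns and $H_1,H_2$ are positive definite. Then $FSG^\top=O_1H_2O_2^\top$. So $W=O_1O_2^\top$ satisfies $\|W\|_2=1$ and $\operatorname{tr}(W^\top FSG^\top)=\|FSG^\top\|_*$. Duality of the spectral and nuclear norms gives
$$\Big\|\sum_i(s_i+t_i)f_ig_i^\top\Big\|_*\ge\|FSG^\top\|_*+\sum_it_i\,f_i^\top Wg_i.\tag{6}$$

Put $\widetilde F=O_1^\top F=H_1S^{-1}$ and $\widetilde G=O_2^\top G=H_2H_1^{-1}$. These square matrices have Gram matrices $F^\top F$ and $G^\top G$. In particular, their columns $\tilde f_i,\tilde g_i$ are unit vectors, and
$$f_i^\top Wg_i=\tilde f_i^\top\tilde g_i=1-\tfrac12\|\tilde f_i-\tilde g_i\|_2^2.$$
The last sum in (6) is therefore at least $\sum_it_i-\frac\delta2\|\widetilde F-\widetilde G\|_F^2$.

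As a product of two positive definite matrices, $\widetilde F$ has positive eigenvalues. Applying $\lambda\ge1+\ln\lambda$ to each of them gives $\operatorname{tr}\widetilde F\ge p+\frac12\ln\det(F^\top F)$. Hence
$$\|\widetilde F-I\|_F^2=2p-2\operatorname{tr}\widetilde F\le-\ln\det(F^\top F).$$
The same argument applies to $\widetilde G$. The lemma now follows from
$$\tfrac12\|\widetilde F-\widetilde G\|_F^2\le\|\widetilde F-I\|_F^2+\|\widetilde G-I\|_F^2.\qquad∎$$

## C The Proof of Lemma 5

Write $N=aa^\top\otimes Z-bb^\top\otimes L$ and $c=\sqrt{1-\eta^2}$. We use the pinching inequality: the nuclear norm of a block matrix is at least the sum of the nuclear norms of its diagonal blocks.

**(a)** The diagonal blocks of $N$ are $Z-c^2L$ and $-\eta^2L$. They sum to $Z-L$, which gives the lower bound. For the upper bound, write
$$N=bb^\top\otimes(Z-L)+(aa^\top-bb^\top)\otimes Z,$$
and note that $aa^\top-bb^\top$ has eigenvalues $\pm\eta$.

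**(b)** Let $a'=(0,1)^\top$ and $b'=(\eta,-c)^\top$. In the orthonormal bases $(a,a')$ on the left and $(b',b)$ on the right, the diagonal blocks of $N$ are $\eta Z$ and $-\eta L$. Pinching gives the claim.

**(c)** Take condensed SVDs $Z=U\Sigma V^\top$ and $L=P\Lambda Q^\top$, and set
$$F=[\,a\otimes U,\ b\otimes P\,],\qquad G=[\,a\otimes V,\ -b\otimes Q\,].$$
These matrices have unit columns, and $N=F\operatorname{diag}(\Sigma,\Lambda)G^\top$. By the Schur complement formula,
$$\det(F^\top F)=\det(I-c^2P^\top UU^\top P)\ge\eta^{2r},$$
and likewise $\det(G^\top G)\ge\eta^{2r}$. In particular, both sets of columns are linearly independent.

Apply Lemma 4 with $\delta=\sigma_m(Z)$. For the columns coming from $Z$, take $t_i=\min(\sigma_i(Z),\delta)$ and $s_i=\sigma_i(Z)-t_i$. For those coming from $L$, take $t_i=0$ and let $s_i$ be the corresponding singular value of $L$. Since $\sum_it_i\ge m\delta$, we get
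$$\Phi(Z,L)\ge\Phi(\mathcal S_m(Z),L)+m\delta-4r\delta\ln(1/\eta).\qquad∎$$

## D The Proof of Lemma 6

We first locate the singular vectors of a graded matrix. This is a standard type of relative perturbation estimate, and we prove it with the constants that we need.

**Lemma 9.** *Let $D=\operatorname{diag}(d_1,\dots,d_p)$ with $0<|d_{i+1}|\le\kappa|d_i|$, and let $\|F-I\|_2\le\kappa$ and $\|G-I\|_2\le\kappa$. Then*
$$(1-\kappa)^2|d_i|\le\sigma_i(FDG^\top)\le(1+\kappa)^2|d_i|,$$
*and these singular values are distinct. The $i$-th pair of singular vectors $(u,v)$ can be chosen with $\|u-\operatorname{sgn}(d_i)e_i\|_2\le5\kappa$ and $\|v-e_i\|_2\le5\kappa$.*

*Proof.* All singular values of $F$ and $G$ lie in $[1-\kappa,1+\kappa]$. This gives the stated intervals, which are disjoint. With $\sigma=\sigma_i(FDG^\top)$, the singular vectors satisfy
$$DG^\top v=\sigma F^{-1}u,\qquad DF^\top u=\sigma G^{-1}v.$$
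By the first equation, the coordinates of $F^{-1}u$ with index above $i$ have Euclidean norm at most $(1+\kappa)|d_{i+1}|/\sigma\le1.01\kappa$. By the second, the coordinates of $F^\top u$ with index below $i$ have norm at most $\sigma/((1-\kappa)|d_{i-1}|)\le1.01\kappa$.

Both $F^{-1}u$ and $F^\top u$ are within $1.01\kappa$ of $u$. Hence $\sum_{j\ne i}u_j^2\le18\kappa^2$, and $u$ is within $5\kappa$ of $\pm e_i$. By symmetry the same holds for $v$. Choose the common sign of the pair so that $v_i>0$. The $i$-th coordinate of the first equation then shows that $u_i$ has the sign of $d_i$. ∎

*Proof of Lemma 6.* By orthogonal invariance, assume $E=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$. Define
$$t_0=1,\qquad t_i=-\xi_it_{i-1}\ \ (1\le i<p),\qquad t_p=-\tfrac\kappa2\,\xi_pt_{p-1}.$$
Let $K=wz^\top$, where $w_i=\sqrt{\sigma_i}$ and $z_i=\sqrt{\sigma_i}\,(t_i-t_{i-1})$. Then $K$ has rank one, and $\|K\|_*\le2\sum_i\sigma_i\le3\sigma_1$.

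*Step 1: a triangular factorization.* Let $D=\operatorname{diag}(d_i)$ with $d_i=\sigma_it_i/t_{i-1}$. Let $F,G$ be the unit lower triangular matrices with
$$F_{ij}=\frac{w_iz_j}{\sigma_jt_j},\qquad G_{ij}=\frac{z_iw_j}{\sigma_jt_j}\qquad(i>j).$$
We claim that $E+K=FDG^\top$. Fix an entry $(i,l)$ and put $h=\min(i,l)$. For $j<h$, we have $F_{ij}d_jG_{lj}=w_iz_l(1/t_{j-1}-1/t_j)$. The term with $j=h$ equals $E_{il}+w_iz_l/t_{h-1}$. These terms sum to $E_{il}+w_iz_l$, as claimed.

For $i>j$, both $|F_{ij}|$ and $|G_{ij}|$ are at most $2\sqrt{\sigma_i/\sigma_j}\le2(\kappa/4)^{i-j}$. Summing over the subdiagonals gives $\|F-I\|_2\le\kappa$ and $\|G-I\|_2\le\kappa$. Also $\operatorname{sgn}(d_i)=-\xi_i$, with $|d_i|=\sigma_i$ for $i<p$ and $|d_p|=\kappa\sigma_p/2$.

*Step 2: the shrinkage.* Let $\delta=\sigma_p(E+K)$, and let $O$ be the orthogonal polar factor of $E+K$. It maps each right singular vector to the matching left one. So Lemma 9 gives
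$$\kappa\sigma_p/4\le\delta\le\kappa\sigma_p,\qquad\|Oe_i+\xi_ie_i\|_2\le10\kappa.$$
Since $\mathcal S_p(E+K)=E+K-\delta O$, we have $E'=E-\delta O$.

*Step 3: the singular values.* For $0\le s\le\delta$, write $E-sO=(I-sOE^{-1})E$, where $\|sOE^{-1}\|_2\le\kappa$. By Lemma 9, the $i$-th singular value of $E-sO$ is simple and positive, and its singular vectors $u,v$ are within $5\kappa$ of $e_i$. Its derivative in $s$ is $-u^\top Ov$, which is within $20\kappa$ of $\xi_i$ and has absolute value at most one. Integrating over $[0,\delta]$ gives
$$\delta/2\le\xi_i\big(\sigma_i(E')-\sigma_i(E)\big)\le\delta.$$
The bounds on $\delta$ complete the proof. ∎

## E The Proof of Lemma 7

Let $g$ be uniform on $\mathcal F$, with covariance matrix $C$. Let $Q\in\mathbb R^{D\times h}$ hold orthonormal eigenvectors of $C$ for all eigenvalues below $1/(8D^3)$, and put $\Pi=QQ^\top$.

We first show that $h\le s+1$, and may assume $h\ge1$. Since $\mathbb E\|Q^\top(g-\bar g)\|_2^2<1/(8D^2)$, Markov's inequality shows that at least half of the elements of $\mathcal F$ satisfy $\|Q^\top(g-\bar g)\|_2<1/(2D)$. Call these elements good.

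We use the maximal volume argument of Goreinov, Tyrtyshnikov, and Zamarashkin (1997). Choose a set $S$ of $h$ rows that maximizes $|\det Q_S|$. By Cramer's rule, all entries of $QQ_S^{-1}$ have absolute value at most one. Thus $\|Q_S^{-1}\|_2=\|QQ_S^{-1}\|_2\le D$. If two good elements $g,g'$ agree outside $S$, then
$$\|g-g'\|_2\le D\,\|Q^\top(g-g')\|_2<1,$$
so $g=g'$. Hence there are at most $2^{D-h}$ good elements. There are also at least $2^{D-s-1}$, so $h\le s+1$.

Now suppose that $\Pi z=0$ and $\|z\|_2\le D^{-7/2}/8$. There is a vector $f$ with $Cf=z$ and $\|f\|_2\le8D^3\|z\|_2\le D^{-1/2}$. Since $\|g-\bar g\|_2\le\sqrt D$, the weights
$$\frac{1+f^\top(g-\bar g)}{|\mathcal F|}\qquad(g\in\mathcal F)$$
are nonnegative and sum to one. The corresponding convex combination of $\mathcal F$ is $\bar g+Cf=\bar g+z$. ∎
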